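\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}

\begin{document}
\title{Pirates and Treasure Without Hamiltonian Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Stewart's game Pirates and Treasure, two players steer ships around a graph and compete for positive integer amounts of treasure on its vertices. Stewart deduced that the game is NP-hard from the NP-completeness of Hamiltonian Path.

We give a short proof that assumes only the NP-completeness of 3-SAT. The board is a clique joined to a tree, and the argument is a count of moves. A small change to the board proves PSpace-completeness, which also follows from known work on Tron. Our boards use unequal treasure values and are not planar in general.
\end{abstract}

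\section{Introduction}

Many games on graphs forbid a piece to return to a vertex that has already been used. In Geography the players share one piece, and in Tron they have one each. Stewart \cite{st} introduced a scoring game of this kind, called Pirates and Treasure. With one ship per player, its rules are these.

\begin{enumerate}
\item The board is a finite simple undirected graph with a value on each vertex.
\item Left's ship starts at a vertex $L$ and Right's at a vertex $R$. These two vertices count as visited, and earn nothing.
\item The players alternate. A move takes the player's ship to a neighbour that neither ship has visited, and earns him its value. There is no passing.
\item Play stops as soon as the player whose turn it is has no move.
\item The larger total wins, and equal totals are a tie.
\end{enumerate}

The main theorem of \cite{st} is that deciding whether Left wins is NP-hard. We prove this directly from 3-SAT, and then adapt the proof to quantified formulas.

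\subsection{Earlier Work}

Stewart confines Right to a path, which acts as a clock, and asks Left to visit every vertex of a given graph. This step is short because all the difficulty lies in the NP-completeness of Hamiltonian Path. (The version needed is the one with a prescribed first vertex, since Left must begin at $L$.) Karp \cite{ka} reaches undirected Hamiltonian circuits from satisfiability by way of cliques, vertex covers and directed Hamiltonian circuits. The more direct textbook route to Hamiltonian paths \cite{si} builds a two-way gadget for each variable and detours for each clause, rules out paths that jump between gadgets, and then uses a second reduction to remove the directions. Our one reduction replaces this whole chain, together with Stewart's step. Left has no route to find, since he moves in a clique. He does not have to tour the clauses either, since Right selects the one to be checked.

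When all values are $1$, Left wins moving first exactly when Right is the first to be stuck. This is the first player's winning condition in Tron with given starting vertices, and in Undirected Partizan Geography. Hardness results for undirected Tron go back to Bodlaender and Kloks \cite{bk}. Miltzow \cite{mi} proved PSpace-completeness, and Fox and Geissler \cite{fg} obtained it for bipartite graphs. Either of these more elaborate results implies Stewart's theorem, as well as his conjecture that the game is PSpace-complete.

Several of our ingredients are borrowed. The use of a path as a clock is as in \cite{st}, and the translation of satisfiability into a hitting set problem is standard. The plan of letting one player assemble a cover, while the other walks along a path and then challenges it, has been used for the surveillance game \cite{fo} and the Shortest Connection Game \cite{dps}; compare also the acyclic case of Partizan Geography \cite{fs}. What we add is a way to carry out this plan on an undirected board with no devices to keep the ships on course. We choose the values so that Left cannot spare a single vertex of his clique.

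\subsection{An Example}

The \emph{score} is Left's total minus Right's. In Figure \ref{ex} every move is forced, up to symmetry. If Left starts, he takes one $3$, Right moves to the $1$, and Left takes the other $3$. The final score is $5$. If Right starts, he reaches the $1$ while both $3$'s are free. Left can remove only one of them, and the final score is $-1$. Our reduction rests on this difference of one move.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[v/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node[v] (L) at (0,0) {$L$};
\node[v] (u) at (1.5,0.7) {$3$};
\node[v] (w) at (1.5,-0.7) {$3$};
\node[v] (h) at (3,0) {$1$};
\node[v] (R) at (4.5,0) {$R$};
\draw (L)--(u)--(h)--(w)--(L) (u)--(w) (h)--(R);
\end{tikzpicture}
\caption{Left can answer one threat, but not two.}\label{ex}
\end{figure}

\section{Complexity}

The only outside result used in this section is that the following problem is NP-complete \cite{co}, \cite[Theorem 3.1]{gj}.

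\medskip
\noindent Problem: \textbf{3-SAT}

\noindent Instance: A conjunction $\varphi$ of clauses over $x_1,\dots,x_n$, each clause being a set of three literals.

\noindent Question: Does some assignment make a literal of every clause true?
\medskip

We reduce it to the decision problem posed in \cite{st}.

\medskip
\noindent Problem: \textbf{Pirates and Treasure}

\noindent Instance: A graph $G$ with positive integer values on its vertices, and starting vertices $L$ and $R$.

\noindent Question: If Left has the first move, can he force a positive final score?

\begin{theorem}\label{np}
Pirates and Treasure is NP-hard.
\end{theorem}

\begin{proof}
Let $\varphi$ have $n\ge2$ variables. Call a set of literals a \emph{test} if it is a clause or one of the $n$ pairs $\{x_i,\bar x_i\}$. The pairs are disjoint, so $\varphi$ is satisfiable if and only if some set of at most $n$ literals meets every test. The board, shown in Figure \ref{board}, consists of the following.

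\begin{itemize}
\item The \emph{island} is a clique on $L$ and the $2n$ literals.
\item The \emph{river} is a path $R,p_1,\dots,p_{n-1}$.
\item Each test $S$ has a \emph{channel}, a path of $2n$ new vertices whose first vertex is joined to $p_{n-1}$. Its vertex number $|S|-1$, the \emph{harbour}, is joined to the literals of $S$.
\end{itemize}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[v/.style={circle,draw,minimum size=8mm,inner sep=0pt,font=\footnotesize},
c/.style={circle,draw,minimum size=3mm,inner sep=0pt}]
\node[v] (R) at (0,0) {$R$};
\node[v] (p1) at (1.3,0) {$p_1$};
\node[v] (p) at (3.1,0) {$p_{n-1}$};
\draw[rounded corners,gray] (4.4,-0.6) rectangle (11.2,0.6);
\node[v] (x1) at (5,0) {$x_1$};
\node[v] (y1) at (6,0) {$\bar x_1$};
\node[v] (x2) at (7,0) {$x_2$};
\node[v] (x3) at (8,0) {$x_3$};
\node at (9.25,0) {$\cdots$};
\node[v] at (10.5,0) {$L$};
\node[c,fill] (a1) at (5.5,1.7) {};
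\node[c] (a2) at (7,1.7) {};
\node[c] (a3) at (10.5,1.7) {};
\node[c] (b1) at (5.5,-1.7) {};
\node[c,fill] (b2) at (7,-1.7) {};
\node[c] (b3) at (10.5,-1.7) {};
\draw (R)--(p1) (p)--(a1)--(a2) (p)--(b1)--(b2);
\draw[dashed] (p1)--(p) (a2)--(a3) (b2)--(b3);
\draw (a1)--(x1) (a1)--(y1) (b2)--(y1) (b2)--(x2) (b2)--(x3);
\end{tikzpicture}
\caption{The channels of $\{x_1,\bar x_1\}$ and $\{\bar x_1,x_2,x_3\}$. Harbours are black, and the boxed vertices form a clique.}\label{board}
\end{figure}

Each literal has value $3$, the vertex $p_1$ has value $4n$, and all other vertices have value $1$. Right's first move is necessarily to $p_1$. If Left takes $a$ literals, Right takes $b$, and Left makes $\delta\in\{0,1\}$ more moves than Right, then the final score is
$$\delta+2(a-b)-(4n-1).$$
Hence \emph{Left wins if and only if he takes all $2n$ literals}.

Suppose that Right has kept to the river so far, and is about to move from the river vertex to which the channel of $S$ is attached.

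\begin{enumerate}
\item[(A)] \emph{If Left has moved only to literals, at least one of them in $S$, and Right enters this channel, then Left can win.}

Right needs $|S|-1$ further moves to reach a literal. Left moves before each of these, so he has time to take the rest of $S$. Right must then follow the channel, which lasts long enough for Left to take all the other literals.

\item[(B)] \emph{If Left has visited no literal of $S$, then Right can stop him from winning.}

Left has used no entrance to the channel, so it is unvisited and Left is at least two moves from its harbour. Right therefore gets there first, in $|S|-1\le2$ moves. Left's $|S|-1$ replies leave a literal of $S$ free, and Right takes it. If Left is stuck sooner, that literal is never taken.
\end{enumerate}

If $\varphi$ is satisfiable, Left spends his first $n$ moves on the true literals of a satisfying assignment. They meet every test. Right's $n$th move must enter a channel, so Left wins by (A).

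If $\varphi$ is unsatisfiable, consider the position after Left's $n$th move; he cannot win a game that stops before then. Right stands on $p_{n-1}$. Left has visited at most $n$ literals, so he has missed some test entirely, and (B) applies.

The board can be built in polynomial time, which completes the proof.
\end{proof}

\section{PSpace-Completeness}

To handle quantifiers we move the tests $\{x_i,\bar x_i\}$ upstream, so that Left must choose his literals in order. We also let the river fork wherever Right has to choose, as in the usual reduction to Geography \cite{sc,si}.

\begin{theorem}\label{ps}
Pirates and Treasure is PSpace-complete.
\end{theorem}

\begin{proof}
A game has fewer moves than the board has vertices, so a depth-first search of the game tree uses polynomial space.

Deciding the truth of a fully quantified 3-SAT formula is PSpace-complete \cite{sm,gj}. After inserting unused variables, we may take the formula to be
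$$\exists x_1\,\exists x_2\,\forall x_3\,\exists x_4\cdots\forall x_{n-1}\,\exists x_n\ \varphi,$$
with $n\ge4$ even. Make two changes to the board of Theorem \ref{np}, giving all new vertices value $1$.

\begin{itemize}
\item For even $i$, attach the channel of $\{x_i,\bar x_i\}$ to $p_{i-1}$ in place of $p_{n-1}$. Likewise move the channel of $\{x_1,\bar x_1\}$ to $p_1$.
\item For odd $i\ge3$, delete the channel of $\{x_i,\bar x_i\}$, and replace $p_{i-1}$ by two river vertices $q(x_i)$ and $q(\bar x_i)$, each joined to $p_{i-2}$ and $p_i$. Join each $q(\ell)$ to the literal $\ell$, and to one end of its own \emph{tail}, a path of $2n$ new vertices.
\end{itemize}

Left still wins exactly when he takes every literal, and the proofs of (A) and (B) are unchanged. While Right travels downstream, Left's $i$th move is made with Right on $p_{i-1}$ or on one of its two replacements. We read a downstream move to $q(\ell)$ as the choice to make $\ell$ true.

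Suppose that the formula is true. Left chooses the existential variables by a strategy that satisfies $\varphi$, and on move $i$ he takes the true literal of $x_i$. In particular he answers $q(\ell)$ with $\ell$, so Right cannot land there. By his $n$th move Right must stop going downstream. If he enters a channel, Left has already met its test and wins by (A). If he enters a tail, Left has time to clear the island. His only other option is to turn upstream to an unused $q(\ell)$. Then Left takes $\ell$, which forces Right into a tail, and again Left wins.

Suppose that the formula is false. Right goes downstream, choosing the universal variables by a strategy that falsifies $\varphi$. Left's first two moves must take a literal of $x_1$ and a literal of $x_2$, or else (B) applies at $p_1$. Inductively, his $i$th move must take a literal of $x_i$ for $3\le i\le n$. For even $i$ this is again by (B). For odd $i$ Right stands on some $q(\ell)$, and Left must take $\ell$ itself or lose it to Right. These moves keep Left on the island, so he never obstructs the river. After $n$ moves his literals miss a clause, and (B) applies at $p_{n-1}$.
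\end{proof}

\subsubsection*{A Few Notes}

The large value on $p_1$ is only a convenience: both theorems hold for connected boards with all values in $\{1,2\}$. Take the board of Theorem \ref{ps}, and start the ships at the far ends of two new paths, each with $2n-1$ edges, leading to $L$ and to $R$. Give value $2$ to the literals and to the vertices of Right's new path, including $R$, and value $1$ to everything else. After $2n-1$ forced moves each, the ships are on $L$ and $R$, and the final score is now $\delta+a-b-(2n-1)$. For a true formula Left achieves $a=2n$ and wins. For a false one, Right's strategy either gains him a literal or leaves Left stuck after at most $n+1$ moves. In both cases $a-b\le2n-2$, so Left does not win.

Stewart's reduction has the advantage that all its values are equal, and he uses it again in a separate theorem on planar and grid graphs. Our construction does not recover these refinements, which suggests a question.

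\begin{problem}
Is there a comparably short reduction from a satisfiability problem to Pirates and Treasure on planar boards with all values equal?
\end{problem}

\section{Conclusion}

The NP-hardness of Pirates and Treasure needs nothing about Hamiltonian paths. Once Left is obliged to collect a whole clique, he can keep Right out of it exactly when his opening moves meet every test, and this is satisfiability. Spreading the tests along the river, and letting it fork, gives PSpace-completeness by the same count of moves.

\end{document}
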